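# Limits of the exploration property of the BFGS method for nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebken showed that a quasi-Newton method started near a nondegenerate minimizer of a function with $m$ smooth pieces visits every piece in its first $m$ iterates, provided that its matrices behave as observed in experiments. For affinely dependent gradients, whose affine hull has dimension $d$, he suggested that the first $d+1$ pieces encountered might still have affinely independent gradients. We show that for the $\ell_1$-norm on $\mathbb R^n$, this can fail as badly as is combinatorially possible. For suitable initial points arbitrarily close to the minimizer and suitable Wolfe steps, the affine hull of the first $j$ distinct BFGS gradients has dimension $\lceil\log_2 j\rceil$ for every $j\le 2^n$. If, in contrast, the origin is in general position with respect to the gradients, we prove the suggested statement for BFGS without any assumption on the matrices. Finally, we determine how close to the minimum one has to start. For affine pieces whose gradients have norm at most $G$ and form a simplex with inradius $\rho_0$ about the origin, an initial objective gap below a constant times $\rho_0^3/G$ suffices. Examples in every dimension $n\ge2$ show that this order is optimal.

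**Keywords:** Nonsmooth optimization, quasi-Newton, BFGS, piecewise differentiable functions, lower bounds

**MSC Classification:** 90C53, 90C30, 65K05

## 1 Introduction

The BFGS method keeps no bundle of gradients. Whatever it learns about the kinks of a nonsmooth function has to be stored in a single matrix. Nevertheless, Lewis and Overton [1] found it to be remarkably reliable on such functions. Gebken [2] identified a mechanism behind this. Consider a function with $m$ smooth pieces whose gradients at the minimizer $x^*$ form a simplex with the origin in its relative interior. By [2], Theorem 2, a quasi-Newton method started close to $x^*$ finds a new piece in each of its first $m-1$ iterations, if its matrices satisfy an unproven behavioral assumption.

In [2], Section 5, it is proposed to use this *exploration property* to collect subgradients for other methods. It is also pointed out there that the simplex assumption excludes the $\ell_1$-norm, and the following extension is tentatively suggested. Here $d$ is the dimension of the affine hull of the gradients of all pieces at $x^*$.

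> **(E)** For initial points close to $x^*$, the first $d+1$ pieces that the method encounters have affinely independent gradients.

Most other results on nonsmooth BFGS concern its long-run behavior. Convergence to a non-critical point was excluded for two affine pieces in [3, 4], and convergence for the Euclidean norm was proven in [5], Corollary 4.2. Recently, Xie proved convergence for all norms ([6], Theorem 5) and constructed convex piecewise differentiable functions on which BFGS converges to a non-critical point ([6], Theorems 10–12). Chen [7] showed that linear convergence can be arbitrarily slow. BFGS updates at a fixed point, without a line search, are studied as a way of processing subgradients in [8]. We are not aware of any result that decides (E) or quantifies the neighborhood in which exploration takes place.

In this article, we address both questions for the initial matrix $H_0=\mathbf I$. Our first main result (Theorem 1) concerns the $\ell_1$-norm, for which $d=n$. For all Wolfe parameters, we construct BFGS runs, starting arbitrarily close to the minimizer, in which the first $j$ distinct gradients have an affine hull of dimension $\lceil\log_2j\rceil$, simultaneously for all $j\le2^n$. No sequence of sign vectors can do worse. In particular, the first $n+1$ pieces yield dimension $\lceil\log_2(n+1)\rceil$ instead of $n$, and half of all $2^n$ pieces are visited before the gradients span $\mathbb R^n$.

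Our second main result (Theorem 2) shows that (E) holds for BFGS if the origin does not lie in the affine hull of $d$ of the gradients. It requires no behavioral assumption and gives an explicit neighborhood whose size does not depend directly on $n$ or $m$. The third (Theorem 3) shows that in the simplex case with affine pieces, the admissible objective gap in Theorem 2 is optimal up to a factor depending only on the Wolfe parameters. In the plane, this lower bound applies to every quasi-Newton update whose first matrix obeys a fixed bound.

Two ideas in the proof of Theorem 2 have predecessors. That a common descent direction forces the line search onto a new piece is the core of [2], Theorem 2, and similar reasoning underlies conjugate subgradient methods [9]. Testing the inverse quasi-Newton matrix against a vector that does not see the gradient jumps is the "comparison energy" technique of [6], Section 1.2. We combine this with a second test vector to control the search direction itself.

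We stress that the steps in Theorem 1 are chosen adversarially among those satisfying the Wolfe conditions. For the standard line search of [1], we prove only the weaker statement that (E) fails for every $n\ge3$ when $c_1<3/5$ (Example 1). Theorems 2 and 3 hold for all Wolfe steps.

Section 2 fixes the notation. Section 3 treats the $\ell_1$-norm. Section 4 contains the result for general position and the matching lower bound. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Quasi-Newton methods

Let $f:\mathbb R^n\to\mathbb R$, let $\Omega$ be the set of points where $f$ is not differentiable, and fix $0<c_1<c_2<1$. Starting from $x^0\notin\Omega$ and $H_0=\mathbf I$, a quasi-Newton method sets
$$g^k=\nabla f(x^k),\qquad p^k=-H_kg^k,\qquad x^{k+1}=x^k+t_kp^k,$$
and stops if $g^k=0$. With $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$, it then chooses a symmetric positive definite $H_{k+1}$ with $H_{k+1}y^k=s^k$. We write
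$$B_k=H_k^{-1},\quad \gamma_k=(g^k)^\top H_kg^k,\quad q^k=H_kg^k/\gamma_k,\quad \Delta_k=t_k\gamma_k,\quad \tau_k=(s^k)^\top y^k.$$
Thus $s^k=-\Delta_kq^k$ and $(g^k)^\top q^k=1$. The vector $q^k$ minimizes $u^\top B_ku$ subject to $(g^k)^\top u=1$, and the minimal value is $1/\gamma_k$.

A step is a *Wolfe step* if $t_k>0$, $x^{k+1}\notin\Omega$, and
$$f(x^{k+1})\le f(x^k)-c_1\Delta_k, \tag{W1}$$
$$(g^{k+1})^\top q^k\le c_2. \tag{W2}$$
These are the usual weak Wolfe conditions, and they imply $\tau_k\ge(1-c_2)\Delta_k>0$. A *run* is a finite or infinite sequence of iterates generated by Wolfe steps.

The *BFGS method* uses the update
$$H_{k+1}=V_kH_kV_k^\top+\frac{s^k(s^k)^\top}{\tau_k},\qquad V_k=\mathbf I-\frac{s^k(y^k)^\top}{\tau_k}. \tag{1}$$
Equivalently (see [10], Section 6.1),
$$B_{k+1}=B_k-\frac{g^k(g^k)^\top}{\gamma_k}+\frac{y^k(y^k)^\top}{\tau_k}. \tag{2}$$
By (2) and $B_0=\mathbf I$, any subspace containing $g^0,\dots,g^k$ is invariant under $B_k$. It therefore also contains $q^k$.

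### 2.2 Piecewise differentiable functions

As in [2], we consider continuous functions $f$ with $f(x)\in\{f_i(x):i\in I\}$ for all $x$, where $I=\{1,\dots,m\}$ and the *pieces* $f_i$ have locally Lipschitz continuous gradients. For $x\notin\Omega$, there is an active piece with $\nabla f(x)=\nabla f_i(x)$ (see [2], Section 2.2). For each iterate we fix such an index $i_k$ and say that $x^k$ *visits* the piece $i_k$.

Throughout, $x^*$ is a global minimizer of $f$, and
$$v_i=\nabla f_i(x^*),\qquad d=\dim\operatorname{aff}\{v_i:i\in I\}\ge1,\qquad G=\max_{i\in I}\|v_i\|.$$
We speak of the *simplex case* if the $v_i$ are affinely independent and $\sum_i\alpha_iv_i=0$ for some $\alpha$ with positive entries. This is assumption (A2.1) of [2].

The behavioral assumption (B2) of [2] concerns a sequence of runs in the simplex case with $x^0\to x^*$. It requires that

- the method does not stop in the first $m-1$ iterations,
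- for $k\le m-2$, all but the $k$ smallest eigenvalues of $H_k$ lie in a fixed interval $[\sigma_L,\sigma_U]\subset(0,\infty)$,
- $H_ky^j\to0$ for $j<k\le m-2$.

## 3 Exploration of the $\ell_1$-norm

In this section, $f(x)=\|x\|_1$ and $x^*=0$. The pieces correspond to the $2^n$ sign vectors, $\nabla f(x)=\operatorname{sign}(x)$, and $d=n$. We denote the indicator vector of $P\subseteq\{1,\dots,n\}$ by $\mathbf 1_P$. We begin by showing that (E) fails for the standard line search.

**Example 1.** Let $n\ge3$ and $c_1<3/5$. We use the line search of [1], Algorithm 4.6. It starts at $t=1$, halves $t$ as long as (W1) fails, and accepts the resulting step if (W2) holds as well.

Write $(\xi;\zeta)$ for the vector with first entry $\xi$ and all other entries $\zeta$. Let $\mu=n/(n-1)$, $\delta=2^{-l}$ with $l\to\infty$, and $x^0=\delta\,(1+\mu/10;\,9/10)$. The first three iterations are as follows, where the entries for $k=1,2$ hold up to terms of smaller order in $\delta$.

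| $k$ | $g^k$ | $p^k$ | $t_k$ | $x^{k+1}/\delta$ |
|---|---|---|---|---|
| 0 | $(1;1)$ | $(-1;-1)$ | $\delta$ | $(\mu/10;\,-1/10)$ |
| 1 | $(1;-1)$ | $(-\mu;0)$ | $\delta/8$ | $(-\mu/40;\,-1/10)$ |
| 2 | $(-1;-1)$ | $\delta\,(\mu/16;\,1/2)$ | $1/4$ | $(-3\mu/320;\,1/40)$ |

Indeed, (1) gives $p^1=-\mu e_1+O(\delta)$. Then (2) gives
$$\delta B_2\to \frac{16}{\mu}e_1e_1^\top+\frac2{n-1}\mathbf 1_P\mathbf 1_P^\top,\qquad P=\{2,\dots,n\}.$$
This limit is positive definite on $\operatorname{span}\{e_1,\mathbf 1_P\}$, which determines $p^2$.

In each row, the step $2t_k$ increases $f$. By convexity, it is rejected together with all longer steps. For the step $t_k$, the decrease in $f$ is at least $(3/5-o(1))\Delta_k$, and the slope at the new point is positive. So $t_k$ is accepted for large $l$.

Hence $g^3=(-1;1)$, and the first four gradients are distinct and lie in a plane. All tests hold strictly, so the same happens for all initial points near $x^0$.

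To obtain the worst possible behavior, we need control over exponentially many steps. We keep $B_k$ close to a sum of rank-one terms of very different sizes, one for each block of a partition of the coordinates. The search direction then essentially moves a single block, and the step length decides when this block will move again.

Consider one step from $x$ to $x^+=x-\Delta q\notin\Omega$, where we drop the index $k$. Let $F$ be the set of coordinates that change sign, and let $\varphi=\sum_{j\in F}g_jq_j$. Then
$$f(x^+)=f(x)-\Delta+2\sum_{j\in F}|x_j^+|,\qquad (g^+)^\top q=1-2\varphi,\qquad \tau=2\varphi\Delta.$$
If $g$ is constant on $F$, then (2) becomes
$$B^+=B-\frac{gg^\top}{\gamma}+\frac{2}{\varphi\Delta}\mathbf 1_F\mathbf 1_F^\top. \tag{3}$$

From now on, runs depend on a parameter $\varepsilon\to0^+$, and $\asymp$ means that a ratio stays between two positive constants. By the formulas above, (W1) and (W2) hold strictly for small $\varepsilon$ whenever
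$$\sum_{j\in F}|x_j^+|=o(\Delta)\quad\text{and}\quad\varphi\text{ converges to a number in }[1/2,1]. \tag{4}$$

A *profile* is a partition of $\{1,\dots,n\}$ into *blocks* $P$, each equipped with a sign $\chi_P\in\{\pm1\}$ and a pair of exponents $(b_P,a_P)$ with $0<b_P<a_P$. A family of finite BFGS runs, ending at $x$ with matrix $B$, *has this profile* if the following conditions hold.

- **(P1)** All gradients so far, including the one at $x$, are constant on each block.
- **(P2)** $x_j=\chi_P\,\varepsilon^{a_P}(1+o(1))$ for $j\in P$.
- **(P3)** $B=\sum_P\kappa_P\mathbf 1_P\mathbf 1_P^\top+E$ with $\kappa_P\asymp\varepsilon^{-b_P}$ and $\|E\|=o(\varepsilon^{-\min_Pb_P})$.

A block $Q$ *leads* if $b_Q<b_P$ and $a_Q-b_Q>a_P-b_P$ for all blocks $P\ne Q$.

We need three lemmas. The first one shows that only the leading block moves noticeably.

**Lemma 1.** *Suppose that a family of runs has a profile in which $Q$ leads. Then $q$ is constant on each block, $1/\gamma=O(\varepsilon^{-b_Q})$, and $q_j=\chi_Q/|Q|+o(1)$ for $j\in Q$. A step with $\Delta=O(\varepsilon^{a_Q})$ changes each coordinate in a block $P\neq Q$ by $o(\varepsilon^{a_P})$.*

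*Proof.* Let $W$ be the space of vectors that are constant on each block. By (P1), $u=Hg$ lies in $W$. By (P3), there is a constant $c>0$ with
$$c\,\varepsilon^{-b_Q}\|u\|^2\le u^\top Bu=g^\top u\le\sqrt n\,\|u\|$$
for small $\varepsilon$. Hence $\|u\|=O(\varepsilon^{b_Q})$ and $Eu=o(1)$. The equation $Bu=g$ now gives $\kappa_P\mathbf 1_P^\top u=\chi_P+o(1)$ for every $P$. Therefore
$$\gamma=\sum_P\frac{1+o(1)}{\kappa_P}=\frac{1+o(1)}{\kappa_Q},\qquad q_j=(\chi_P+o(1))\frac{\kappa_Q}{|P|\,\kappa_P}\quad(j\in P).$$
A step with $\Delta=O(\varepsilon^{a_Q})$ thus changes $x_j$, $j\in P\ne Q$, by $O(\varepsilon^{a_Q-b_Q+b_P})$. This is $o(\varepsilon^{a_P})$ because $Q$ leads. ∎

In particular, we can move any one coordinate of $Q$ to a prescribed value of size $o(\varepsilon^{a_Q})$, using a step with $\Delta\asymp\varepsilon^{a_Q}$. The second lemma uses this to flip the leading block.

**Lemma 2.** *Suppose that $Q$ leads, that $a'>a_Q$, and that the coordinates of $x$ in $Q$ differ from each other by $o(\varepsilon^{a'})$. Then for small $\varepsilon$ there is a Wolfe step after which $Q$ has the sign $-\chi_Q$ and the exponents $(a_Q,a')$, and the rest of the profile is unchanged.*

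*Proof.* Move one coordinate of $Q$ to $-\chi_Q\varepsilon^{a'}$. By Lemma 1, (P2) holds for the new profile, $F=Q$, $\Delta\asymp\varepsilon^{a_Q}$, and $\varphi\to1$. So (4) holds, and (P1) is preserved.

The last term in (3) provides the new weight of $Q$, which is of order $\varepsilon^{-a_Q}$. The new remainder is
$$E^+=E+\kappa_Q\mathbf 1_Q\mathbf 1_Q^\top-gg^\top/\gamma=O(\varepsilon^{-b_Q}). \tag{5}$$
Every first exponent of the new profile exceeds $b_Q$, so (P3) holds. ∎

The third lemma separates one coordinate from the leading block.

**Lemma 3.** *Suppose that $Q=\{r\}\cup Q'$ leads, where $r\notin Q'\neq\emptyset$, and that*
$$x_r-x_j=\chi_Q\,\varepsilon^\beta(1+o(1))\qquad(j\in Q').$$
*Assume that $a_Q<\beta<b'<a'$ and that $b'>a_P$ for all blocks $P$. Then for small $\varepsilon$ there are two Wolfe steps after which $Q$ is replaced by the block $Q'$ with exponents $(a_Q,\beta)$ and the block $\{r\}$ with exponents $(b',a')$. Both have the sign $-\chi_Q$, and the rest of the profile is unchanged.*

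*Proof.* Write $\chi=\chi_Q$.

**Part 1:** In the first step, move $x_r$ to $\chi\varepsilon^{b'}$. Since $q$ is constant on $Q$, we obtain $x_j^+=-\chi\varepsilon^\beta(1+o(1))$ for $j\in Q'$. By Lemma 1, $F=Q'$, $\Delta\asymp\varepsilon^{a_Q}$, and $\varphi\to|Q'|/|Q|\ge1/2$. So (4) holds. By (3),
$$B^+=\sum_{P\ne Q}\kappa_P\mathbf 1_P\mathbf 1_P^\top+\kappa_{Q'}\mathbf 1_{Q'}\mathbf 1_{Q'}^\top+E^+,\qquad\kappa_{Q'}\asymp\varepsilon^{-a_Q}, \tag{6}$$
with $E^+$ as in (5).

**Part 2:** We show that $q^+\to\chi e_r$. Since $(g^+)^\top(\chi e_r)=1$, the minimizing property of $q^+$ gives
$$1/\gamma^+=(q^+)^\top B^+q^+\le B^+_{rr}=E^+_{rr}=O(\varepsilon^{-b_Q}). \tag{7}$$
Write $q^+=q^+_re_r+u$ with $u_r=0$. All gradients so far are constant on the blocks of the new partition, so the same is true for $u$. Let $b_*>b_Q$ be the minimum of $a_Q$ and the numbers $b_P$, $P\ne Q$. Then (5), (6), and (7) imply
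$$\varepsilon^{-b_*}\|u\|^2=O\big(\varepsilon^{-b_Q}(1+\|q^+\|^2)\big).$$
Moreover, $\chi q_r^+=1-(g^+)^\top u$, so $\|q^+\|=O(1+\|u\|)$. It follows that $\|u\|^2=o(1+\|u\|^2)$. Hence $u\to0$ and $q^+\to\chi e_r$.

**Part 3:** In the second step, move the $r$-th coordinate from $\chi\varepsilon^{b'}$ to $-\chi\varepsilon^{a'}$. By Part 2, this step has $\Delta\asymp\varepsilon^{b'}$ and changes all other coordinates by $o(\varepsilon^{b'})$. Since $b'$ exceeds $\beta$ and all $a_P$, (P2) holds for the new profile. Also $F=\{r\}$ and $\varphi\to1$, so (4) holds.

By (3), the block $\{r\}$ receives a weight of order $\varepsilon^{-b'}$. By (5) and (7), the new remainder $E^+-g^+(g^+)^\top/\gamma^+$ is $O(\varepsilon^{-b_Q})=o(\varepsilon^{-b_*})$. This proves (P3). ∎

We now combine these steps. For $r=1,\dots,n$, let
$$W_r=\{x\in\mathbb R^n:x_r=x_{r+1}=\dots=x_n\}.$$
This subspace has dimension $r$ and contains exactly $2^r$ sign vectors.

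**Theorem 1.** *Let $n\ge2$ and $0<c_1<c_2<1$. Every neighborhood of $0$ contains a nonempty open set of initial points from which, for a suitable choice of Wolfe steps, the BFGS method applied to $\|\cdot\|_1$ has the following property. For each $r=1,\dots,n$, its first $2^r$ distinct gradients are exactly the sign vectors in $W_r$.*

*Consequently, for each $j=1,\dots,2^n$, the affine hull of the first $j$ distinct gradients has dimension $\lceil\log_2j\rceil$. No set of $j$ sign vectors has an affine hull of smaller dimension.*

*Proof.* We first describe a finite sequence of profiles, which does not depend on $\varepsilon$. Afterwards we choose an initial point that realizes it.

**Part 1:** For integers $L\ge1$, let $w_L=1/(L+2)$. A block has *label* $L$ if its exponents are $(L,L+w_L)$. A *queue* is a profile whose blocks have distinct labels. Its *head* is the block with the smallest label $T$. Let $w=w_T$, and let $T'$ be the largest label plus one.

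We define three operations on the head. Each arrow stands for an application of Lemma 2.

- *Keep:* $(T,T+w)\to(T+w,T')\to(T',T'+w_{T'})$. The sign of the head is unchanged.
- *Reverse:* $(T,T+w)\to(T+w,T+2w)\to(T+2w,T')\to(T',T'+w_{T'})$. The sign of the head is reversed.
- *Split:* If the head is $\{r,\dots,n\}$ with $r<n$, apply Lemma 3 with $\beta=T+2w$ and $(b',a')=(T',T'+w_{T'})$. Then continue on $Q'=\{r+1,\dots,n\}$ with
$$(T+w,T+2w)\to(T+2w,T'+1)\to(T'+1,T'+1+w_{T'+1}).$$

The block to which a lemma is applied always leads. Indeed, $w\le1/3$, so its first exponent is less than $T+1$ and the difference of its exponents is at least $w$. Every other block has a label $L\ge T+1$, and $w_L<w$. The inequalities between the exponents in Lemmas 2 and 3 hold as well.

Each operation produces a queue in which the former head, or its two parts, have moved to the end.

**Part 2:** Start with the single block $\{1,\dots,n\}$, with label $1$ and sign $-1$. We proceed in phases $r=1,\dots,n$. In phase $r$, the blocks are $\{1\},\dots,\{r-1\}$ and $Q_r=\{r,\dots,n\}$.

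In $r$ consecutive operations of type Keep or Reverse, every block is the head once, so the signs can be set arbitrarily. We do this once for each sign vector in $W_r$. If $r<n$, we then apply Keep until $Q_r$ is the head, and apply Split.

Let $\chi_r$ be the sign of $Q_r$ just before this Split, and let $\beta_r$ be the value of $\beta$ used in it. Labels increase, so $1+w_1<\beta_1<\dots<\beta_{n-1}$. The second exponent of a block increases with each flip, so every second exponent that $Q_r$ has before it is split is smaller than $\beta_r$.

**Part 3:** Define the initial point by
$$x_n^0=\varepsilon,\qquad x_r^0=x_{r+1}^0+\chi_r\varepsilon^{\beta_r}\quad(r=n-1,\dots,1).$$
Then $g^0=(1,\dots,1)^\top$ and $q^0=g^0/n$. Choose the first step so that $x_n^1=-\varepsilon^{1+w_1}$. All signs change, $\Delta_0\asymp\varepsilon$, and $\varphi=1$, so (4) holds. By (3), the runs now have the starting profile of Part 2, with $E=O(1)$.

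Until $Q_r$ is split, all steps are constant on $Q_r$, so the differences between its coordinates keep their initial values. For $r<n$ these differences are $O(\varepsilon^{\beta_r})$, and
$$x_r-x_j=\chi_r\varepsilon^{\beta_r}(1+o(1))\qquad(j>r).$$
By the end of Part 2, the remaining hypotheses of Lemmas 2 and 3 therefore hold whenever they are needed for $Q_r$. For blocks with one element, there is nothing to check.

Only finitely many steps are involved. So for all small $\varepsilon$, the whole sequence is realized by Wolfe steps. Before $Q_r$ is split, all gradients lie in $W_r$ and include every sign vector in $W_r$. The same holds for $r=n$ at the end of the last phase. This is the claimed property.

**Part 4:** Fix a small $\varepsilon$, perturb $x^0$, and keep the step lengths. As long as no sign vector changes, the matrices and steps stay the same, and the iterates are merely translated. Since no iterate has a zero coordinate and (W1) holds strictly, all sufficiently small perturbations give runs with the same gradients. Furthermore, $x^0\to0$ as $\varepsilon\to0$.

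Finally, an affine subspace of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ sign vectors. Hence $j$ sign vectors have an affine hull of dimension at least $\lceil\log_2j\rceil$. For $j\ge2$, our first $j$ distinct gradients lie in $W_{\lceil\log_2j\rceil}$, so equality holds. The case $j=1$ is trivial. ∎

Theorem 1 is not a failure of convergence. By [6], Theorem 5, every infinite continuation of these runs converges to $0$.

## 4 Exploration in general position

In Section 3, the origin lies on the line through two of the gradients. We now show that (E) holds once coincidences of this kind are excluded.

**Assumption (GP).** The origin does not lie in the affine hull of $d$ or fewer of the vectors $v_i$.

Let $\mathcal J$ be the collection of nonempty sets $J\subseteq I$ with $|J|\le d$ for which the $v_i$, $i\in J$, are affinely independent. Define
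$$\rho=\min\Big\{\Big\|\sum_{i\in J}\beta_iv_i\Big\|:J\in\mathcal J,\ \|\beta\|_1=1\Big\},$$
$$\Lambda=\max\Big\{\|\beta\|_1:J\in\mathcal J,\ \sum_{i\in J}\beta_i=1,\ \sum_{i\in J}\beta_iv_i\in\{v_1,\dots,v_m\}\Big\}.$$
Affinely independent vectors are linearly independent exactly when their affine hull misses the origin. So (GP) is equivalent to $\rho>0$, and in that case $1\le\Lambda\le G/\rho$. In the simplex case, these constants have a simple meaning.

**Lemma 4.** *In the simplex case, let $\rho_0$ be the distance from the origin to the relative boundary of $\operatorname{conv}\{v_i:i\in I\}$. Then $d=m-1$, $\Lambda=1$, and $\rho_0/2\le\rho\le\rho_0$. In particular, (GP) holds.*

*Proof.* The first two claims follow from affine independence. A closest boundary point is a convex combination of at most $d$ vertices, so $\rho\le\rho_0$.

Now let $z=\sum_i\beta_iv_i$ with $\beta_l=0$ for some $l$. There are convex weights $\mu_i$ with $z=(\|z\|/\rho_0)\sum_i\mu_iv_i$. All linear dependencies among the $v_i$ are multiples of $\alpha$, so $\beta=(\|z\|/\rho_0)\mu+\lambda\alpha$ for some $\lambda\in\mathbb R$. The $l$-th entry shows that $\lambda\le0$. Hence the positive entries of $\beta$ sum to at most $\|z\|/\rho_0$. The same applies to $-\beta$, so $\|\beta\|_1\le2\|z\|/\rho_0$. ∎

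The next lemma replaces the behavioral assumption. It says that as long as the numbers $\tau_j$ are small, the BFGS direction has nearly the same inner product with all previous gradients. The bound involves neither the number of updates nor the eigenvalues of $H_k$.

**Lemma 5.** *Consider a BFGS run, and let $u$ satisfy $(g^j)^\top u=1$ for $j=0,\dots,k$. Let $S=\sum_{j<k}\tau_j$. If $S\|u\|^2<1$, then*
$$\|q^k\|\le2\|u\|\qquad\text{and}\qquad|(g^j)^\top q^k-1|\le\|u\|\sqrt S\quad(j=0,\dots,k).$$

*Proof.* For $k=0$ the claim is immediate, so let $k\ge1$. Set
$$w=q^k-u,\qquad\Gamma=\sum_{j\le k}1/\gamma_j,\qquad M=\max_{j\le k}|(g^j)^\top w|.$$
We evaluate $w^\top B_kw$ in two ways.

Since $(y^j)^\top u=0$ for $j<k$, (2) gives $u^\top B_ku=\|u\|^2-\sum_{j<k}1/\gamma_j$. Together with $B_kq^k=g^k/\gamma_k$, this yields
$$w^\top B_kw=\|u\|^2-\Gamma. \tag{8}$$
In particular, $\Gamma\le\|u\|^2<1/S$.

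Next, $(g^k)^\top w=0$, so $(g^j)^\top w=-\sum_{l=j}^{k-1}(y^l)^\top w$. The Cauchy–Schwarz inequality gives $M^2\le S\sum_{l<k}((y^l)^\top w)^2/\tau_l$. Using (2) again, we obtain
$$w^\top B_kw\ge\|w\|^2-\Gamma M^2+M^2/S. \tag{9}$$

By (8) and (9),
$$\|w\|^2+M^2(1/S-\Gamma)\le\|u\|^2-\Gamma.$$
Hence $\|w\|\le\|u\|$ and
$$M^2\le S\,\frac{\|u\|^2-\Gamma}{1-S\Gamma}\le S\|u\|^2,$$
where the last inequality uses $S\|u\|^2<1$. ∎

**Theorem 2.** *Assume (GP), and let $\theta=(1-c_2)/\Lambda$. Choose $R\in(0,\infty]$ such that $\|\nabla f_i(x)-v_i\|\le\theta\rho/20$ for all $i\in I$ whenever $\|x-x^*\|\le R$. Suppose that*
$$\|x^0-x^*\|\le\frac R2\qquad\text{and}\qquad f(x^0)-f(x^*)\le c_1\min\Big\{\frac{\rho R}{8},\ \frac{\theta^2\rho^3}{192\,G}\Big\}. \tag{10}$$
*Then, for any Wolfe steps, the BFGS method does not stop at $x^0,\dots,x^{d-1}$, and $v_{i_0},\dots,v_{i_d}$ are affinely independent. In particular, in the simplex case, $x^0,\dots,x^{m-1}$ visit each piece exactly once.*

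*Proof.* Let $D=(f(x^0)-f(x^*))/c_1$. By (W1), $\sum_j\Delta_j\le D$. We prove the following statements by induction on $k\le d$:

- $\|x^j-x^*\|\le R$ for $j\le k$,
- $\|q^j\|\le4/\rho$ for $j<k$,
- $v_{i_0},\dots,v_{i_k}$ are affinely independent.

They are clear for $k=0$. Assume that they hold for some $k<d$.

**Part 1:** We have $\{i_0,\dots,i_k\}\in\mathcal J$ and $\|g^j-v_{i_j}\|\le\theta\rho/20$ for $j\le k$. So every affine combination of $g^0,\dots,g^k$, with coefficient vector $\beta$, has norm at least $(\rho/2)\|\beta\|_1\ge\rho/2$. In particular, $g^k\ne0$.

Let $z$ be the point of smallest norm in $\operatorname{aff}\{g^0,\dots,g^k\}$, and let $u=z/\|z\|^2$. Then $(g^j)^\top u=1$ for $j\le k$, and $\|u\|\le2/\rho$. Since $\|y^j\|\le3G$ for $j<k$, (10) gives
$$S=\sum_{j<k}\tau_j\le\frac{12\,GD}{\rho}\le\frac{\theta^2\rho^2}{16}.$$
Lemma 5 yields $\|q^k\|\le4/\rho$ and $|(g^j)^\top q^k-1|\le\theta/2$ for $j\le k$. Consequently,
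$$\|x^{k+1}-x^*\|\le R/2+4D/\rho\le R.$$

**Part 2:** By Part 1, $|v_{i_j}^\top q^k-1|\le\theta/2+\theta/5$ for $j\le k$. If $v_{i_{k+1}}$ were an affine combination of $v_{i_0},\dots,v_{i_k}$, then the definition of $\Lambda$ would give
$$|(g^{k+1})^\top q^k-1|\le\tfrac7{10}\Lambda\theta+\tfrac15\theta<1-c_2.$$
This contradicts (W2), which completes the induction. ∎

**Remark 1.** The proof also shows that in the simplex case, BFGS satisfies (B2) once $x^0$ is close enough to $x^*$. Let $x^0\to x^*$, so that $D\to0$, and let $k<d$.

We have $\|s^k\|\le4\Delta_k/\rho$ and $\tau_k\ge(1-c_2)\Delta_k$. So $V_k$ is bounded and $s^k(s^k)^\top/\tau_k\to0$. By (1), the matrices $H_0,\dots,H_d$ are bounded.

By (2), $w^\top B_kw\le\|w\|^2$ for all $w$ orthogonal to $y^0,\dots,y^{k-1}$. So all but the $k$ smallest eigenvalues of $H_k$ are at least $1$.

Finally, Lemma 5 gives $(y^j)^\top q^k\to0$ for $j<k$. Thus $V_k^\top y^j=y^j+o(1)$ and $H_{k+1}y^j=V_kH_ky^j+o(1)$. Starting from $H_{j+1}y^j=s^j\to0$, induction gives $H_ky^j\to0$ for $j<k\le d$.

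For affine pieces we may take $R=\infty$. In the simplex case, condition (10) then reads
$$f(x^0)-f(x^*)\le\frac{c_1(1-c_2)^2}{192}\cdot\frac{\rho^3}{G}. \tag{11}$$
The objective gap has the units of a squared gradient norm when $H_0=\mathbf I$, so one might hope to replace $\rho^3/G$ by $\rho^2$. We now show that this is impossible.

Let $n\ge2$ and $K\ge2n$, and write $x=(x_1,x_2,z)$ with $z\in\mathbb R^{n-2}$. Let $\nu_1,\dots,\nu_{n-1}\in\mathbb R^{n-2}$ be the unit vertices of a regular simplex centered at the origin. For $n=2$, the terms involving $z$ are absent. We use the standard bound $\max_i\nu_i^\top z\ge\|z\|/n$. Define
$$f(x)=x_1+K\max\Big\{0,\ x_2-x_1,\ \max_{i}\Big(\nu_i^\top z-\frac{x_1+x_2}{n}\Big)\Big\}. \tag{12}$$
This function has $m=n+1$ linear pieces, which we number in the order in which they appear.

**Theorem 3.** *The function (12) belongs to the simplex case, with $x^*=0$, $1/5\le\rho\le1$, and $K\le G\le\sqrt2K$. For every $\sigma_U>0$, there is a nonempty open set $U$ of initial points with*
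$$f(x^0)-f(x^*)\le\frac{6000\,\sigma_U}{c_1}\cdot\frac{\rho^3}{G}\qquad(x^0\in U)$$
*and the following property. Consider any quasi-Newton update for which $(H_1)_{22}\le\sigma_U$ and $H_1$ maps $\operatorname{span}\{g^0,g^1\}$ into itself. Then Wolfe steps exist in the first two iterations, and for all such steps, $x^2$ visits the same piece as $x^0$. In particular, the first $m$ iterates miss a piece.*

*The BFGS update satisfies these hypotheses with $\sigma_U=1$. For $n=2$, every update with $\|H_1\|\le\sigma_U$ satisfies them.*

*Proof.* **Part 1:** Let $M\ge0$ be the outer maximum in (12). Then $M\ge x_2-x_1$ and $nM\ge\|z\|-x_1-x_2$. Since $K\ge n+1$, the value $f(x)=x_1+KM$ is at least each of
$$x_1,\qquad x_2,\qquad\|z\|-x_2,\qquad\|z\|-x_1.$$
Thus $|x_1|\le f(x)$, $|x_2|\le f(x)$, and $\|z\|\le2f(x)$, so $f(x)\ge\|x\|/\sqrt6$.

The convex hull of the $n+1$ gradients therefore contains the ball of radius $1/\sqrt6$ about the origin, and we are in the simplex case. Since $v_1=e_1$ is a vertex, $\rho_0\le1$. Lemma 4 gives $1/5\le\rho\le1$. The bounds on $G$ can be read off from (12).

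Let $\omega=4\sigma_U/(c_1K)$ and
$$U=\{x:\ \omega<x_1-x_2<2\omega,\ \ 5\omega<x_2<6\omega,\ \ \|z\|<\omega/n\}.$$
On $U$, only the first piece is active, and $f(x)=x_1<8\omega$. Since $\rho^3/G\ge1/(177K)$, the bound on the objective gap follows.

**Part 2:** Let $x^0\in U$, so that $p^0=-e_1$. Only the first two pieces are active along this ray. By (W2), $x^1$ visits the second piece, so $\eta:=x_2^1-x_1^1>0$ and $t_0=x_1^0-x_2^0+\eta$. By (W1), $K\eta<t_0$. As $K\ge4$, we obtain $\omega<t_0<3\omega$.

We have $s^0=-t_0e_1$ and $y^0=K(e_2-e_1)$. By assumption, $H_1$ leaves $\operatorname{span}\{e_1,e_2\}$ invariant. The secant equation forces its restriction to this plane to be
$$\begin{pmatrix}h+t_0/K&h\\h&h\end{pmatrix},\qquad0<h\le\sigma_U.$$
With $t'=t_0(1-1/K)$, this gives $p^1=(t'-h,\,-h,\,0)$ and $\gamma_1=(K-1)t'+h$. In particular,
$$c_1\gamma_1\ge\tfrac9{16}c_1Kt_0>2\sigma_U\ge2h. \tag{13}$$

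**Part 3:** Let $t>0$ satisfy (W1) in the second iteration, and let $x=x^1+tp^1$. Bounding $f$ from below by its first piece and using (13), we get
$$f(x^1)-t_0-th\le f(x)\le f(x^1)-c_1t\gamma_1<f(x^1)-2th.$$
Hence $th<t_0$, and
$$x_1+x_2=x_1^0+x_2^0-t_0+t(t'-2h)>11\omega-3t_0>2\omega>n\|z\|.$$
So only the first two pieces can be active at $x$. Condition (W2) excludes $g^2=g^1$, and therefore $x^2$ visits the first piece.

In both iterations, steps slightly beyond the first kink are Wolfe steps. Indeed, the slopes there are $K-1>0$ and $t'-h>-c_2\gamma_1$, respectively.

Finally, for BFGS, the invariance of $\operatorname{span}\{g^0,g^1\}$ follows from (2). Since $(s^0)^\top e_2=0$, (1) gives $(H_1)_{22}=1$. ∎

Multiplying $f$ and $x^0$ by $\lambda>0$ leaves the BFGS matrices and step lengths unchanged, and it multiplies both sides of (11) by $\lambda^2$. So Theorem 3 shows that (11) is optimal up to a factor depending only on $c_1$ and $c_2$, at every scale and for arbitrarily large ratios $G/\rho$.

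**Remark 2.** If the gradients of the pieces are $L$-Lipschitz, we can take $R=\theta\rho/(20L)$. The other requirements in (10) then bound the distance to $x^*$ by a multiple of $\rho/L$ and the objective gap by a multiple of $\rho^2/L$. These orders cannot be improved either. For $f(x)=\rho|x|+Lx^2/2$ on $\mathbb R$, the step from $x^0=\rho/(c_2L)$ to $x^1=c_2\rho/L$ is a Wolfe step that stays on the same piece.

## 5 Discussion and outlook

For the BFGS method, the exploration property of [2] needs no behavioral assumption and extends from simplices to gradients in general position. It does not extend to the $\ell_1$-norm, where the dimension explored can grow as slowly as the logarithm of the number of pieces visited. In the simplex case with affine pieces, the worst-case objective gap below which exploration is guaranteed is of order $\rho^3/G$.

We close with some consequences and open questions.

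- The runs in Theorem 1 rely on steps that end extremely close to a kink. We do not know whether an exponential delay can occur on the $\ell_1$-norm with the line search of [1], or how long exploration takes from a random initial point.
- The function $\|x\|_1+c^\top x$ with $c\in(-1,1)^n$ satisfies (GP) for all $c$ outside finitely many hyperplanes. A generic tilt therefore restores (E), although the neighborhood in Theorem 2 shrinks as $c\to0$. We have shown that (GP) cannot be dropped, but not that (E) fails for every function that violates it.
- Theorem 3 has $\Lambda=1$. Whether the dependence on $\Lambda$ in (10) is optimal remains open.
- By a linear change of variables, starting with $H_0=\lambda\mathbf I$ multiplies the thresholds in (11) and in Theorem 3 for BFGS by $\lambda$. Suppose that BFGS is used to collect subgradients, as proposed in [2], in the simplex case with affine pieces. Then $\lambda$ of order $(f(x^0)-f(x^*))\,G/\rho^3$ suffices, and it is necessary in the worst case. It would be useful to find such a scaling adaptively, without knowing $\rho$.
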